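# On the Best Attainable Coverage Error of Fixed-$b$ Blockwise Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the blockwise empirical likelihood interval with fixed-$b$ critical values can be made by choosing a deterministic block length. The setting is the mean of a scalar Gaussian linear process with nonnegative, geometrically decaying coefficients, other than white noise. For sample size $n$, the smallest coverage error over all block lengths is asymptotic to a constant times $(\log n)/n$, and we identify the constant. The $O(1/n)$ accuracy of fixed-$b$ Wald tests is therefore out of reach. Every optimal block length is asymptotic to $2Jn/\log n$, where $J$ comes from a variational problem and depends only on the nominal level. Blocks proportional to $n$ give the much larger error $n^{-1/2+o(1)}$ when the critical value is finite. In the same model, smoothly tapered blocks proportional to $n$ attain $O(1/n)$, again for finite critical values.

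## 1 Introduction

Blockwise empirical likelihood [BEL, Kitamura (1997)] handles serial dependence by applying empirical likelihood to averages over blocks of length $m$. Following Kiefer and Vogelsang (2005), Zhang and Shao (2014) calibrated it by the limit in which $b=m/n$ is held fixed. Zhang and Shao (2016) then found that the convex hull constraint caps the limiting coverage at a number $1-\beta(b)<1$. They computed this cap in dimension one and corrected the critical values accordingly. Exact hull probabilities for related Brownian and Ornstein–Uhlenbeck paths have since been obtained by Kabluchko (2026a; 2026b).

The cap does not say how accurate the interval is when the nominal level lies below it. For Wald tests in the Gaussian location model, the fixed-$b$ approximation has error $O(n^{-1}\log n)$ [Jansson (2004)], and the logarithm can be removed [Sun et al. (2008)]. Citing these refinements, Zhang and Shao (2016, Section S2) expected the good properties of the fixed-$b$ approach to extend to BEL. The coverage expansions of Kitamura (1997) and Wang and Polonik (2019) concern chi-square critical values and short blocks. We know of no published rate for the fixed-$b$ calibration.

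We settle the question for the mean of a scalar, positively dependent Gaussian linear process (Assumption 2.1). We show that (i) no deterministic block length gives an error of smaller order than $(\log n)/n$; (ii) this order is attained, with a sharp constant and an optimal block length that is asymptotically free of the dependence structure; and (iii) a smooth taper removes the logarithm.

Two effects compete. Short blocks cause an error of order $1/m$, the analogue of the bias term of Sun et al. (2008). Long blocks allow the Lagrange multiplier to reach the boundary of its feasible set at a finite critical value, an event with probability $e^{-\{J+o(1)\}/b}$. On this event the interval responds to first order to the largest block average, and hence to the $n^{-1/2}$ discretization error of a Brownian maximum [Asmussen et al. (1995)]. Both effects lower the coverage, so they cannot cancel.

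Such boundary solutions put an atom in the optimal weights. Atoms of this kind are known in maximum entropy problems [Borwein and Lewis (1993)], and a similar degeneracy occurs in misspecified empirical likelihood [Ghosh and Chaudhuri (2019)]. Here they arise in a correctly specified model, and the main task is to find their exact exponential rarity.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\alpha\in(0,1)$ is fixed, and $z=\Phi^{-1}(1-\alpha/2)$. Positive constants $c,C$ do not depend on $n$ or $m$.

## 2 BEL with fixed-$b$ critical values

**Assumption 2.1.** $X_t=\theta_0+\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are i.i.d. $N(0,1)$, $0\le\psi_j\le C\rho^j$ for some $\rho\in(0,1)$, and at least two $\psi_j$ are positive.

This covers the univariate AR(1) and MA(1) models with positive coefficients simulated by Zhang and Shao (2016). Since BEL is scale invariant, we take $\sum_j\psi_j=1$. Put
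$$B=\sum_{i,j}\psi_i\psi_j|i-j|>0,\qquad \sigma_m^2=\operatorname{Var}\Big(m^{-1/2}\sum_{t=1}^mX_t\Big)=1-\frac1m\sum_{i,j}\psi_i\psi_j\min(|i-j|,m).$$

For $1\le m<n$, let $b=m/n$, $L=1/b$, $T=L-1$ and $N=n-m+1$. The BEL statistic with fully overlapping blocks is
$$elr(\theta)=\frac2m\sup_\lambda\sum_{t=1}^N\log\{1+\lambda f_{tn}(\theta)\},\qquad f_{tn}(\theta)=\frac1m\sum_{i=t}^{t+m-1}(X_i-\theta),$$
where $\log x=-\infty$ for $x\le0$.

Let $W$ be a two-sided Brownian motion, $D(r)=W(r+1)-W(r)$, and $\nu$ the uniform probability measure on $[0,T]$. After rescaling time, the fixed-$b$ limit of $elr(\theta_0)$ is
$$U(b)=2T\sup_\lambda\int\log(1+\lambda D)\,d\nu .$$
Let $x(b)$ be its $1-\alpha$ quantile. The coverage error is
$$\Delta_n(m)=1-\alpha-P\{elr(\theta_0)\le x(m/n)\}.$$
Positive values mean undercoverage. If $x(b)=\infty$, the interval is the whole line and $\Delta_n(m)=-\alpha$.

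## 3 Bounds on the coverage error

### 3.1 Boundary solutions

For a bounded function $f$ on $[0,T]$, $\eta>0$ and $a\ge\sup f$, define
$$G_f(a)=\exp\int\log(a-f)\,d\nu,\qquad \Psi_f(a)=a-e^{-\eta}G_f(a),\qquad u_\eta(f)=\min_{a\ge\sup f}\Psi_f(a).$$
This dual form is familiar in robust optimization [Van Parys et al. (2021)]. Write $a_f$ for the minimizer. Unless stated otherwise, $\eta=x(b)/(2T)$.

The right endpoint of the limiting confidence interval is $u_\eta(D)$. The multiplier at that endpoint lies on the boundary of its feasible set exactly when $a_D=\max D$.

Let $\chi(y)=\log(1-y)+y/(1-y)$ for $y<1$, and $\chi(y)=\infty$ for $y\ge1$. Then $\chi\ge0$, and $\chi(y)\sim y^2/2$ at zero. For $g\in L^2(0,\infty)$, with norm $\|g\|$, call $y_g(r)=\int_r^{r+1}g$ the *profile* of $g$. Define
$$\Lambda=\inf\left\{\frac{\|g\|^2}{z^2-2\int_0^\infty\chi(y_g)\,dr}:\ y_g(0)=1,\ \ 2\int_0^\infty\chi(y_g)\,dr<z^2\right\},\tag{1}$$
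$$j(t)=\frac1\pi\int_0^\infty\log\Big(1+t\,\frac{\sin^2s}{s^2}\Big)ds,\qquad J=j(\Lambda).$$

The Cauchy–Schwarz inequality gives $\Lambda\ge z^{-2}$. For $s\le1$, the profile $y(r)=\{1-(r/s)^{2/3}\}^+$ of $g=-y'$ has $\|g\|^2=4/(3s)$ and $\int\chi(y)\,dr=4s/3$. Hence $0<J<\infty$. At the 95% level, the choice $s=3z^2/16$ and the bounds $t/2-t^2/6\le j(t)\le t/2$ give $0.11<J<0.49$.

**Proposition 3.1.** *As $b\to0$, $\ b\log P(a_D=\max D)\to-J$.*

### 3.2 The optimal block length

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $m=m_n$ satisfy $x(m/n)<\infty$ and $n/(m\log n)\to\gamma\in[0,\infty]$.*

*(i) If $m$ is constant, then $\Delta_n(m)\to2\{\Phi(z)-\Phi(z\sigma_m)\}>0$.*

*(ii) If $m\to\infty$ and $\gamma>1/(2J)$, then $m\Delta_n(m)\to z\phi(z)B$.*

*(iii) If $\gamma=1/(2J)$, then $\liminf m\Delta_n(m)\ge z\phi(z)B$.*

*(iv) If $\gamma<1/(2J)$, then $\Delta_n(m)=n^{-1/2-J\gamma+o(1)}$.*

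Part (iv) with $\gamma=0$ includes blocks proportional to $n$. Comparing the four cases gives the main result.

**Theorem 3.2.** *Under Assumption 2.1,*
$$\min_{1\le m<n}|\Delta_n(m)|\sim\frac{z\phi(z)B}{2J}\,\frac{\log n}{n},$$
*and every sequence of minimizers satisfies $m_n\sim2Jn/\log n$. For all large $n$, the interval undercovers for every $m$ with a finite critical value.*

**Remark 3.1.** The process enters the optimal error through $B$, but it does not enter the optimal block length to first order. The reason is that a block longer than $2Jn/\log n$ by any fixed factor loses a power of $n$, which no constant can offset.

## 4 Tapered BEL

The obstruction comes from the sharp ends of the blocks. Let $w\in C^2(\mathbb R)$ be nonnegative, vanish outside $[0,1]$, and integrate to one. As in Nordman (2009), define $elr^w$ by replacing $f_{tn}(\theta)$ with
$$\sum_{i=1}^mw(i/m)(X_{t+i-1}-\theta)\Big/\sum_{i=1}^mw(i/m).$$
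Define $U^w(b)$ by replacing $D$ with $D^w(r)=\int w(s-r)\,dW(s)$.

**Theorem 4.1.** *Under Assumption 2.1, if $b=m/n$ stays in a compact subset of $(0,1)$, then*
$$\sup_{0<x<\infty}\big|P\{elr^w(\theta_0)\le x\}-P\{U^w(b)\le x\}\big|=O(1/n).$$
*In particular, the coverage error is $O(1/n)$ whenever the critical value is finite.*

The variables $D^w(0),D^w(1),\dots$ are independent and symmetric, so $P\{U^w(b)=\infty\}\le2^{1-\lfloor1/b\rfloor}$. The critical value is therefore finite for all sufficiently small fixed $b$.

## 5 Conclusion

Under Assumption 2.1, fixed-$b$ BEL comes within a logarithm of the accuracy of fixed-$b$ Wald tests, but only if $b$ tends to zero like $1/\log n$. Choosing the block length cannot remove the logarithm, whereas tapering can. We have not treated vector parameters, non-Gaussian data, data-driven block lengths or the penalized statistics of Zhang and Shao (2016). The results are asymptotic, and we have no closed form for $\Lambda$.

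## 6 Technical appendix

Besides standard Gaussian estimates, we use three published facts.

**(F1)** For $t\ge0$, $\log E\exp(-\frac t2\int_0^TD^2dr)=-Tj(t)+o(T)$. This is the continuous Szegő limit theorem for the covariance $(1-|r|)^+$ [Grenander and Szegő (1958)].

**(F2)** Decreasing the covariance of a centered Gaussian law cannot decrease the probability of a closed symmetric convex set [Anderson (1955)]. This applies to reweighting by $e^{-Q}$, with $Q$ a nonnegative quadratic form, which gives a centered Gaussian law with smaller covariance.

**(F3)** Let $\tau$ maximize $W$ on a given compact interval, and let $\kappa>1/2$. Almost surely $\{W(\tau)-W(t)\}/|t-\tau|^\kappa\to\infty$ as $t\to\tau$. Indeed, each side is a Brownian meander [Denisov (1984)], whose law is absolutely continuous with respect to that of a three-dimensional Bessel process [Imhof (1984)]. The lower envelope test of Dvoretzky and Erdős (1951) then applies.

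### 6.1 Reduction to the endpoint

Write $\bar f=\int f\,d\nu$, and let $\|f\|_2$ be the norm in $L^2(\nu)$. The function $\Psi_f$ is convex, with
$$\Psi_f'(a)=1-e^{H_f(a)-\eta},\qquad H_f(a)=\log G_f(a)+\log\int(a-f)^{-1}d\nu .$$
Thus $a_f=\inf\{a>\sup f:H_f(a)\le\eta\}$. Since $H_f(a)\le2\|f\|_\infty/(a-\sup f)$,
$$a_f\le\sup f+2\|f\|_\infty/\eta.\tag{2}$$
For $a>0$ and $v=\int f/(a-f)\,d\nu$,
$$H_f(a)=\int\chi(f/a)\,d\nu-\{v-\log(1+v)\}\le\int\chi(f/a)\,d\nu.\tag{3}$$
Jensen's inequality and the bound $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ give
$$0\le u_\eta(f)-\bar f\le a\eta+\|f\|_2^2/a\qquad(a\ge2\|f\|_\infty).\tag{4}$$
The functional $u_\eta$ is monotone in $f$ and commutes with adding constants, so it is 1-Lipschitz in the supremum norm. It is increasing and concave in $\eta$, and at most $\sup f$.

If $\sup f\ne0$, substituting $\lambda=1/a$ shows that $u_\eta(f)<0$ if and only if $\sup_{\lambda\ge0}\int\log(1-\lambda f)\,d\nu>\eta$. By concavity in $\lambda$, this cannot hold for both $f$ and $-f$. By symmetry, $P\{U(b)>2T\eta\}=2P\{u_\eta(D)<0\}$.

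**Lemma 6.1.** *Suppose $L\to\infty$, $2L\eta\to z_0^2$ with $z_0>0$, $\|f\|_\infty=o(\sqrt L)$, $\bar f\to0$ and $\|f\|_2\to\sigma>0$. Then $a_f/\sqrt L\to\sigma/z_0$ and $\sqrt L\{u_\eta(f)-\bar f\}\to\sigma z_0$.*

*Proof.* For each $t>0$, Taylor expansion gives $\sqrt L\{\Psi_f(t\sqrt L)-\bar f\}\to z_0^2t/2+\sigma^2/(2t)$. Convexity gives convergence of the minimizers and the minima. ∎

Assume from now on that $x(b)<\infty$. Since $P\{U(b)=\infty\}\to1$ as $b\to1$, this forces $T\ge T_0>0$, and so $N\ge cn$. The calibrated value $\eta$ satisfies
$$2T\eta\to z^2\ \text{ as }L\to\infty,\qquad \eta\ge c/L\ \text{ always}.\tag{5}$$
The limit follows from Lemma 6.1, monotonicity in $\eta$, and the convergence of $\sqrt L\bar D$ to $N(0,1)$. For bounded $L$ and $\eta\le1/4$, (4) gives $1-\alpha\le P(|\bar D|\le2\sqrt\eta\|D\|_\infty)$, which bounds $\eta$ away from zero.

We couple the data to $W$ through a randomly shifted grid. Let $S$ be uniform on $[0,1]$ and independent of $W$, and set
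$$\varepsilon_t=\sqrt m\{W((t-S)/m)-W((t-1-S)/m)\}.$$
Then
$$Y_t:=\sqrt m\,f_{t+1,n}(\theta_0)=\sum_j\psi_jD\{(t-j-S)/m\},\qquad 0\le t<N.$$
Regard $Y$ as the step function equal to $Y_t$ on $[tT/N,(t+1)T/N)$. The noncoverage probability is $2P\{u_{\eta_n}(Y)<0\}$, where $\eta_n=\eta(N-1)/N$.

Let $q=\lceil\log^2n\rceil$ and $h=(q+1)/m$. We move the mass $\sum_{j>q}\psi_j$ to $\psi_0$ and keep the same notation. Except with probability $O(n^{-10})$, this changes $Y$ by at most $n^{-10}$. Put
$$Z=\frac{W(L)-W(-h)}{L+h},\qquad V=\sqrt{L+h}\,\{u_\eta(D)-Z\},\qquad \xi=u_{\eta_n}(Y)-u_\eta(D).$$
Comparing Wiener integral kernels gives $\operatorname{Var}(\bar D-Z)\le C(1+h)/L^2$.

The pair $(D-Z,Y-Z)$ is independent of $Z$. Hence $u_{\eta_n}(Y)$ has density at most $\sqrt{L+h}$, and the truncation changes the coverage by $O(n^{-9})$. Also $P\{u_\eta(D)<0\}=E\Phi(-V)$ is continuous in $\eta$, so it equals $\alpha/2$. Therefore $\Delta_n(m)=E\Gamma+O(n^{-9})$, where
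$$\Gamma=2\{\Phi(V)-\Phi(V+\sqrt{L+h}\,\xi)\}=-2\phi(V)\sqrt{L+h}\,\xi+O(L\xi^2).\tag{6}$$

Let $\mathcal O$ be the event that, on $[-h,T]$, we have $|D|\le\log n$ and $|D(r)-D(r')|\le m^{-1/2}\log n$ whenever $|r-r'|\le1/m$. Then $P(\mathcal O^c)=O(n^{-10})$. The Lipschitz property and concavity in $\eta$ give
$$|\xi|\le\|Y-D\|_\infty+2\|D\|_\infty/N,\quad\text{which is at most }Cm^{-1/2}\log n\text{ on }\mathcal O.\tag{7}$$

### 6.2 Four estimates

Write $\mathcal E(F)=\int\{F(Y)-F(D)\}\,d\nu$, and let $\mathcal E_1,\mathcal E_2$ correspond to $F(y)=y$ and $F(y)=y^2$.

**Lemma 6.2.** *If $|F^{(i)}(y)|\le A(1+y^2)$ for $i=1,2,3$, then $E\,\mathcal E(F)^2\le CA^2/m^2$. Moreover, $E\,\mathcal E_1^2\le C/(Lm^2)$ and $E\|Y-D\|_2^4\le C/m^2$.*

*Proof.* Condition on $S$. The difference $e(r)=Y(r)-D(r)$ is a Wiener integral. Its kernel is bounded in absolute value by $k(s-r)+k(s-r-1)$, where $k(s)=\sum_j\psi_j\mathbf 1\{|s|\le(j+2)/m\}$. As $k\le1$ and $\int k\le C/m$,
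$$Ee(r)^2\le C/m,\qquad |Ee(r)D(r')|\le C/m,\qquad \int_0^T|Ee(r)e(r')|\,dr'\le C/m^2 .$$
These bounds prove the last two claims.

By Taylor's theorem, $\mathcal E(F)$ differs from $\int F'(D)e\,d\nu$ by $O(A/m)$ in $L^2(P)$. Two Gaussian integrations by parts give
$$\big|E\{e(r)e(r')F'(D(r))F'(D(r'))\}\big|\le CA^2\{|Ee(r)e(r')|+m^{-2}\}.$$
Integrating over $r$ and $r'$ proves the first claim. ∎

Call $f$ *$K$-regular* if $\sqrt L/K\le a_f-f\le K\sqrt L$ on $[0,T]$, both for $\eta$ and for $\eta_n$. Let $\mathcal B_\epsilon$ be the event that some $f$ which is not $K$-regular satisfies
$$\|f-D\|_\infty<\epsilon\sqrt L,\qquad\|f-D\|_2<\epsilon.\tag{8}$$

**Lemma 6.3.** *For each $J'<J$ there are $K$ and $\epsilon>0$ such that $P(\mathcal B_\epsilon)\le e^{-J'L}$ for all large $L$.*

*Proof.* Choose $\Lambda'<\Lambda$ and $\vartheta<1$ with $j(\vartheta\Lambda')>J'$. We discard several events of probability $o(e^{-J'L})$ and then argue deterministically.

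*Step 1: preliminary bounds.* The event $\mathcal B_\epsilon$ is unchanged by adding a constant to $D$, so it is independent of $Z_0=W(L)/L$. At the cost of a factor two, assume $|Z_0|\le L^{-1/4}$. Since $\operatorname{Var}(\bar D-Z_0)=O(L^{-2})$, we may then assume $|\bar D|\le2L^{-1/4}$. By Gaussian concentration, we may also assume $\|D\|_\infty\le K_0\sqrt L$ and $\|D\|_2\le K_0$ for a large constant $K_0$.

For $f$ as in (8), (3) now gives $H_f(K_1\sqrt L)\le\eta_n$ if $K_1$ is large. This proves the upper bound required for regularity.

*Step 2: isolating the large increments.* Fix an integer $k>8J/\epsilon^2$ and cover $[0,L]$ by consecutive cells of length $1/k$. Let $\zeta_i$ be the standardized increments of $W$ over the cells. For a set $I$ of cells, let $g_I$ equal $\sqrt k\,\zeta_i$ on each cell $i\in I$, and zero elsewhere. Let $\mathcal U_I$ be the set of $r\in[0,T]$ for which $[r,r+1]$ misses these cells, and put $Q_I=\int_{\mathcal U_I}D^2dr$.

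For deterministic $I$, the variable $\|g_I\|^2$ is chi-square with $|I|$ degrees of freedom and is independent of $Q_I$. After reweighting by $e^{-tQ_I/2}$, each $D(r)$ has variance at most one. Jensen's inequality under that law gives
$$Ee^{-tQ_I/2}\le e^{t|I|}\,E\exp\Big(-\frac t2\int_0^TD^2dr\Big).$$
We also have
$$P(\|g_I\|^2>\Lambda'Q_I)\le(1-\vartheta)^{-|I|/2}Ee^{-\vartheta\Lambda'Q_I/2},\qquad P(Q_I<c_0L)\le e^{\Lambda'c_0L/2}Ee^{-\Lambda'Q_I/2}.$$
There are $e^{o(L)}$ sets with $|I|\le L^{2/3}$. By (F1), for a small $c_0$ independent of $\epsilon$, we may assume that all of them satisfy
$$Q_I\ge c_0L,\qquad \|g_I\|^2\le\Lambda'Q_I.\tag{9}$$

Now take $I=\{i:|\zeta_i|>L^{1/4}\}$. The event $|I|>L^{2/3}$ has probability at most $e^{-cL^{7/6}}$. The probability that the Brownian bridge on some cell exceeds $\epsilon\sqrt L/4$ in absolute value is at most $2(kL+1)e^{-k\epsilon^2L/8}$. Outside these events, (9) holds for this $I$, and $\|D-y_{g_I}\|_\infty\le\epsilon\sqrt L$.

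*Step 3: the deterministic argument.* Let $f$ satisfy (8). Put
$$c_1^2=\frac{c_0}{2z^2},\qquad a=\max\Big\{\frac{\sup f}{1-\epsilon},\ c_1\sqrt L\Big\}.$$
It suffices to show $H_f(a)>\eta$, because then $a_f-\sup f\ge\epsilon c_1\sqrt L$. Suppose instead that $H_f(a)\le\eta$.

In (3) we have $|v|\le|\bar f|/a+\|f\|_2^2/(\epsilon a^2)$, so $Tv^2=O(\epsilon^2)$ for large $L$. By (5),
$$2\int_0^T\chi(f/a)\,dr\le z^2+O(\epsilon).$$
Let $y=y_{g_I}/a$, so that $\|f/a-y\|_\infty\le2\epsilon/c_1$. Define $\chi_\epsilon(s)=\inf\{\chi(s'):|s'-s|\le2\epsilon/c_1\}$.

On $\mathcal U_I$ we have $y=0$ and $\chi_\epsilon(y)=0$. There (8) and (9) give $2\int_{\mathcal U_I}\chi(f/a)\,dr\ge\{1-O(\epsilon)\}Q_I/a^2$. Elsewhere $\chi(f/a)\ge\chi_\epsilon(y)$. Hence
$$Q_I/a^2+2\int_0^T\chi_\epsilon(y)\,dr\le z^2+O(\epsilon).$$
This excludes $a=c_1\sqrt L$, which would give $Q_I/a^2\ge2z^2$. So $y(r_0)=1+O(\epsilon)$ for some $r_0\in[0,T]$, and by (9),
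$$\|g_I/a\|^2/\Lambda'+2\int_0^T\chi_\epsilon(y)\,dr\le z^2+O(\epsilon).$$

Suppose this were possible along sequences $\epsilon\to0$, $L\to\infty$. Reflect so that $r_0\le T/2$, translate $r_0$ to zero, and discard negative times. A subsequence of the functions $g_I/a$ converges weakly to some $g$, and their profiles converge pointwise. Thus $y_g(0)=1$. Weak lower semicontinuity and Fatou's lemma give
$$\|g\|^2/\Lambda'+2\int_0^\infty\chi(y_g)\,dr\le z^2.$$
By (1), $\Lambda\le\Lambda'$, a contradiction. ∎

Write $M=D(\tau)=\max_{[0,T]}D$.

**Lemma 6.4.** *Fix $J''>J$ and $\kappa\in(1/2,2/3)$. There is $c>0$ such that, whenever $h\le c$, there is an event $\mathcal S$, determined by $W$, with $P(\mathcal S)\ge ce^{-J''L}$, on which*
$$H_D(M)\le\eta-c/L,\qquad V^2\le\sqrt L/c,\qquad M-D(r)\ge c\min(1,|r-\tau|^\kappa)\ \text{ for }-h\le r\le T.$$

*Proof. Step 1: a nearly optimal profile with a cusp.* Call a compactly supported $g$ *cusped* if $y_g(r)=1-C_0|r-s|^\kappa$ near some $s>0$, with $C_0>0$, and $y_g<1$ elsewhere on $[0,\infty)$. We claim that cusped functions achieve a ratio in (1), with positive denominator, below any given number larger than $\Lambda$.

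Start from a nearly optimal $g$ in (1). Truncating it far from zero, we may assume that it has compact support. Its profile $y$ satisfies $y\le1$ and $y'\in L^2$, and $(1-y)^{-1}$ is locally integrable. Let $2s$ be the first time that $y=1-\delta$, so that $s\to0$ as $\delta\to0$. Put
$$\tilde y(r)=\min\{y(r),1-\delta\}+\delta(1-|r/s-1|^\kappa)^+ .$$
We have
$$\frac{\delta^2}{2s}\le\int_0^{2s}(y')^2dr\to0,\qquad \frac{2s}{\delta}\le\int_0^{2s}\frac{dr}{1-y}\to0 .$$
Hence $\|(\tilde y-y)'\|\to0$ and $\limsup\int\chi(\tilde y)\,dr\le\int\chi(y)\,dr$. Finally, $\tilde y$ is the profile of $g(r)-\sum_{i\ge0}(\tilde y-y)'(r+i)$, which tends to $g$ in $L^2$. The claim follows.

*Step 2: adding noise.* Let $g$ be cusped, extended by zero to negative times, with profile $y$. Choose $R>s+2$ beyond its support. For large $\mu$, consider $\mu y+D^0$, where $D^0$ is a copy of $D$.

Near $s$, Brownian scaling with time unit $\mu^{-2/(2\kappa-1)}$ turns the increments of this process into $\Xi(t)=\sqrt2\,W(t)-C_0|t|^\kappa$, in law. This process has a unique maximizer $t^*$. By (F3), the Cameron–Martin theorem and $W(t)=o(|t|^\kappa)$ at infinity,
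$$\inf_{t\ne t^*}\frac{\Xi(t^*)-\Xi(t)}{|t-t^*|^\kappa}>0\quad\text{almost surely}.$$
So there is a *cusp event*, of probability at least $0.9$, on which the following holds. In a fixed neighborhood of $s$, the process $\mu y+D^0$ has a maximizer $\tau=s+o(1)$ and falls from it by at least $c\mu|r-\tau|^\kappa$.

Suppose also that $\sup_{[-1,T]}|D^0|=o(\mu)$. Then $D=\mu y+D^0$ satisfies $M\sim\mu$ and the third assertion of the lemma. The bound $\chi(D/M)\le C+C|r-\tau|^{-\kappa}$ gives uniform integrability, so
$$\int_0^{\min(R,T)}\chi(D/M)\,dr\le\int_0^\infty\chi(y)\,dr+o(1).\tag{10}$$

*Step 3: large $L$.* Put $d=z^2-2\int_0^\infty\chi(y)\,dr-\epsilon$ and $\Lambda''=\|g\|^2/d$. By Step 1, we can choose $g$ and $\epsilon>0$ so that $d>0$ and $j(\Lambda'')+\Lambda''\epsilon/2<J''$. Let
$$Q=\int_R^TD^2dr,\qquad\mu^2=(Q+\epsilon L)/d.$$
These depend only on the increments of $W$ after time $R$.

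Let $\mathcal C$ be the intersection of the cusp event with
$$\Big\{Q\le2L,\ \ \sup_{[-1,T]}|D|\le L^{1/4},\ \ \Big|\int g\,dW\Big|\le L^{1/4}\Big\}.$$
Reweighting by $e^{-\Lambda''Q/2}$ does not affect the increments before $R$. By (F2), $\mathcal C$ has probability at least $1/2$ under the reweighted law.

Let $\mathcal S$ be the image of $\mathcal C$ under $dW\mapsto dW+\mu g\,dr$. The Cameron–Martin formula, applied conditionally on the increments after $R$, and (F1) give
$$P(\mathcal S)=E\big(e^{-\mu\int g\,dW-\mu^2\|g\|^2/2};\,\mathcal C\big)\ge\tfrac12e^{-CL^{3/4}-\Lambda''\epsilon L/2}\,Ee^{-\Lambda''Q/2}\ge e^{-J''L}.$$

On $\mathcal S$, the interval $[R,T]$ contributes at most $d/2+o(1)$ to $\int\chi(D/M)\,dr$. By (3) and (10), $TH_D(M)\le(z^2-\epsilon)/2+o(1)$. With (5), this proves the first assertion.

On $\mathcal S$, (4) also gives $u_\eta(D)-\bar D=O(L^{-1/2})$. Removing the event $|\bar D-Z|>L^{-1/4}$, which has probability at most $2e^{-cL^{3/2}}$, gives the second assertion.

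*Step 4: bounded $L$.* Take $y(r)=(1-|r/s-1|^\kappa)^+$ and $g=-y'$. By (5), we can fix $s$ so small that $2s<\min(T_0,1)$ and $\int\chi(y)\,dr\le T\eta/4$ throughout the range of $L$. Apply Step 2 with $R$ above this range and $\mu$ a large constant. By (3) and the Cameron–Martin formula, the first and third assertions hold with probability bounded away from zero. Tightness of $V$ gives the second. ∎

Let $\mathcal F=\{\max_{[-h,0]}D>M\}$. On an interval of length at most one, $D$ has the increments of $\sqrt2\,W$. So if $h'\le T$ and $h+h'\le1$, the arcsine law gives
$$\mathcal F\subset\mathcal F(h'):=\Big\{\max_{[-h,0]}D>\max_{[0,h']}D\Big\},\qquad P\{\mathcal F(h')\}\le\sqrt{h/h'}.\tag{11}$$

**Lemma 6.5.** *Suppose $L=O(\log n)$ and $n$ is large. Then $E(\xi\mid W)\le Cn^{-1}\log^3n$ on $\mathcal O\setminus\mathcal F$, and $E(\xi\mid W)\le-cm^{-\kappa}/L$ on $\mathcal O\cap\mathcal S$.*

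*Proof.* Let $a$ and $\delta>0$ depend only on $W$, with $\max Y\le a-\delta$ for every value of $S$. Put $\ell(y)=\log(a-y)$ for $y\le a-\delta$, and continue $\ell$ along its tangent. Since $\ell$ is concave and $\psi_j\ge0$, averaging over $S$ gives
$$E\{\log G_Y(a)\mid W\}\ge\sum_j\psi_j\frac mN\int_{-(j+1)/m}^{T-j/m}\ell(D)\,dr\ge\int\ell(D)\,d\nu-\frac Cn\sup_{[-h,T]}|\ell(D)|.$$
In both applications below, the supremum is $O(\log n)$. Using $\eta_n\le\eta$ and Jensen's inequality,
$$E\{u_{\eta_n}(Y)\mid W\}\le a-e^{-\eta}\exp\Big\{\int\ell(D)\,d\nu-\frac{C\log n}{n}\Big\}.\tag{12}$$

Off $\mathcal F$ we have $\max Y\le M$. Take $\delta=1/m$ and $a=a_D+\delta$, so that $\int\ell(D)\,d\nu\ge\log G_D(a_D)$. On $\mathcal O$, (2) and (5) give $G_D(a_D)\le a_D-\min D\le C\log^2n$. The first claim follows from (12).

On $\mathcal S$, each $Y_t$ gives weight at least $c$ to two times that are at least $1/m$ apart. One of them is at distance at least $1/(2m)$ from $\tau$. Hence $\max Y\le M-2\delta$ with $\delta=cm^{-\kappa}$. Take $a=M-\delta$ and write $p=M-D$. Checking $p\ge2\delta$ and $p<2\delta$ separately gives
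$$\ell(D)\ge\log p-\delta/p-2(\delta/p)^{3/2}.$$
On $\mathcal O\cap\mathcal S$ we have $a_D=M$, $G_D(M)\le2\log n$ and $\int p^{-3/2}d\nu\le C$. Thus (12) yields
$$E(\xi\mid W)\le-\delta\{1-e^{H_D(M)-\eta}\}+C\delta^{3/2}\log n+Cn^{-1}\log^2n\le-c\delta/L.\qquad∎$$

### 6.3 Proofs of the main results

*Proof of Proposition 3.1.* Lemmas 6.3 and 6.4 concern only the limiting process. Their proofs apply to real $b$, with $h=0$ and $\eta_n=\eta$. The result follows from $\mathcal S\subset\{a_D=M\}\subset\mathcal B_\epsilon$ on letting $J'$ and $J''$ tend to $J$. ∎

*Proof of Theorem 3.1.* For constant $m$, $\sqrt L\bar Y$ converges in law to $N(0,1)$, $\|Y\|_2\to\sigma_m<1$ in probability, and $\|Y\|_\infty=O_p(\sqrt{\log n})$. Lemma 6.1 gives (i).

*Step 1: the regular contribution.* Suppose $m\to\infty$ and $\gamma>0$. Fix $J'<J$, take $K$ and $\epsilon$ from Lemma 6.3, and put $\mathcal B=\mathcal B_{\epsilon/2}$. Let
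$$\mathcal G=\mathcal O\cap\mathcal B^c\cap\{\|Y-D\|_2<\epsilon/2,\ |\bar D|\le\sqrt L/(4K)\}.$$
By Lemma 6.2, the complement of $\mathcal G\cup(\mathcal O\cap\mathcal B)$ has probability $O(m^{-2})$. On $\mathcal G$, both $D$ and $Y$ are $K$-regular.

Define $\Psi_Y$ and $a_Y$ using $\eta_n$. The number $\xi$ lies between the values of $\Psi_Y-\Psi_D$ at $a_Y$ and at $a_D$. So $\xi=\Psi_Y(a)-\Psi_D(a)$ for some $a$ between them. On $\mathcal G$, the quantities $a/\sqrt L$, $1-D/a$ and $1-Y/a$ lie in a fixed compact subset of $(0,\infty)$.

Choose a smooth, compactly supported $F$ equal to $\log(1-y)+y+y^2/2$ on the corresponding range of $y$ and near zero. Set $F_a(y)=a^2F(y/a)$. The mean value theorem gives, on $\mathcal G$,
$$\xi=\Theta\Big\{\mathcal E_1+\frac{\mathcal E_2}{2a}-\frac{\mathcal E(F_a)}{a}-\frac{a\eta}{N}\Big\},\tag{13}$$
where $\Theta$ lies between $e^{-\eta}G_D(a)/a$ and $e^{-\eta_n}G_Y(a)/a$. In particular, $\Theta$ is bounded.

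Since $F(y)=O(y^3)$ at zero, Lemma 6.2 applies to $F_a$ with $A=C/a$, and to $\partial_aF_a$ with $A=C/a^2$. Integrating the latter bound over $a$ shows that $\sup_{a\ge c\sqrt L}|\mathcal E(F_a)|$ is $O(m^{-1}L^{-1/2})$ in $L^2(P)$.

By Lemma 6.1, $a/\sqrt L\to1/z$, $\Theta\to1$ and $V\to z$ in probability. By (13) and Lemma 6.2, the variables
$$m\sqrt L\,\xi\,\mathbf 1_{\mathcal G}\qquad\text{and}\qquad m(\sqrt L\,\mathcal E_1+z\mathcal E_2/2)$$
are bounded in $L^2(P)$, and their difference tends to zero in probability. Moreover, $E\mathcal E_1=0$ and $mE\mathcal E_2=m(\sigma_m^2-1)\to-B$. From (6) and (7),
$$m\Delta_n(m)=z\phi(z)B+o(1)+mE(\Gamma;\mathcal O\cap\mathcal B),\qquad m|E(\Gamma;\mathcal O\cap\mathcal B)|\le C\sqrt n\,(\log n)\,e^{-J'L}.\tag{14}$$

Taking $J'$ close to $J$ proves (ii), and the upper bound in (iv) when $\gamma>0$. When $\gamma=0$, that upper bound follows directly from (6) and (7).

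*Step 2: proof of (iii).* Take $J'>0.8J$, so that $P(\mathcal B_\epsilon)\le n^{-0.4}$. The variable $V$ and the event $\mathcal O\cap\mathcal B$ depend only on $W$. Hence (6), (7) and Lemma 6.5 give
$$E(\Gamma;\mathcal O\cap\mathcal B)\ge-n^{-1+o(1)}P(\mathcal B)-n^{-1/2+o(1)}P(\mathcal B\cap\mathcal F).$$

Let $h'=n^{-1/10}$, and resample the increments of $W$ on $[-h,h']\cup[1-h,1+h']$. The resulting copy $D'$ of $D$ is independent of $\mathcal F(h')$. Except with probability $O(n^{-10})$, we have $\|D-D'\|_\infty<\epsilon/2$. In that case, $\mathcal B$ for $D$ implies $\mathcal B_\epsilon$ for $D'$. By (11),
$$P(\mathcal B\cap\mathcal F)\le\sqrt{h/h'}\,n^{-0.4}+O(n^{-10})=O(n^{-0.8}).$$
So $\liminf mE(\Gamma;\mathcal O\cap\mathcal B)\ge0$, and (14) proves (iii).

*Step 3: the lower bound in (iv).* Apply (11) with $h'=\min(T_0,1/2)$ to get $P(\mathcal F)\le n^{-1/2+o(1)}$. On $\mathcal S$ we have $\phi(V)\ge ce^{-C\sqrt L}=n^{-o(1)}$. Combining (6), (7) and Lemmas 6.4 and 6.5,
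$$\Delta_n(m)\ge n^{-\kappa-J''\gamma-o(1)}-n^{-1+o(1)}.$$
Since $1/2+J\gamma<1$, the first term dominates when $\kappa$ is close to $1/2$ and $J''$ is close to $J$. Letting $\kappa\downarrow1/2$ and $J''\downarrow J$ completes the proof. ∎

*Proof of Theorem 3.2.* Block lengths with infinite critical value have $|\Delta_n|=\alpha$ and can be ignored. Any other sequence has a subsequence covered by Theorem 3.1, along which $\Delta_n$ is eventually positive. This proves the undercoverage statement.

Along such a subsequence, $n\Delta_n/\log n\to\infty$ in cases (i) and (iv). In cases (ii) and (iii), its lower limit is at least $z\phi(z)B\gamma$, with $\gamma\ge1/(2J)$. By (ii), the value $z\phi(z)B\gamma$ is attained in the limit for every finite $\gamma>1/(2J)$. This gives the asymptotic minimum, and forces $\gamma=1/(2J)$ for every subsequential limit along minimizers. ∎

*Proof of Theorem 4.1.* Use the coupling of Section 6.1 with $S=0$ and $\eta=x/(2T)$. The scaled tapered block averages are
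$$Y_t=w_m^{-1}\sum_j\psi_j\tilde D\{(t-j)/m\},\qquad \tilde D(r)=\int w(\lceil ms\rceil/m-r)\,dW(s),$$
where $w_m=m^{-1}\sum_iw(i/m)=1+O(1/m)$.

Again $(D^w-Z,Y-Z)$ is independent of $Z$, so the law of $U^w(b)$ has no finite atoms. The argument for (6) and the first bound in (7) show that the two distribution functions differ by at most $CE\|Y-D^w\|_\infty+O(1/n)$, uniformly in $x$.

Let $W^*(s)=\int_{-h}^s(\lceil mt\rceil/m-t)\,dW(t)$. Doob's inequality gives $E\sup_{[-h,L]}|W^*|\le C/m$. At each grid point $r$, Taylor expansion and integration by parts give
$$\tilde D(r)-D^w(r)=-\int w''(s-r)W^*(s)\,ds+R(r),$$
where $R(r)$ is centered Gaussian with standard deviation $O(m^{-2})$. The expected maximum of $|\tilde D-D^w|$ over the $O(n)$ grid points is therefore $O(1/m)$.

Finally, $|D^w|$ and $|(D^w)'|$ are bounded by $C\sup_{[-h,L]}|W|$, and $\sum_jj\psi_j<\infty$. Hence $E\|Y-D^w\|_\infty=O(1/m)=O(1/n)$. ∎
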